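\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Stochastic Contraction of Discrete and Hybrid Systems with Bounded Volume Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study systems with Gaussian noise whose noise-free dynamics contracts in a state-dependent metric. For a discrete system with rate $\beta$ and noise level $C$, the known general bound corresponds to a mean square distance $4C/(1-\sqrt\beta)^2$ between trajectories. Suppose that the noise is additive and $m$-dimensional, with level at most $C/m$ in each direction, and that one step divides Euclidean volumes by at most $e^\Lambda$. We show that, in long-run average, the bound can then be multiplied by $\tanh(\Lambda/2m)$. This factor is asymptotically attained in high dimension whenever $\Lambda/m$ exceeds its least possible value. For uniformly nondegenerate noise, additive or Lipschitz in the state, we also prove bounds that hold at every time, with the noise-free transient rate. Bounds of both kinds are obtained for smooth hybrid resetting systems with constant dwell-time, bounded volume loss and additive reset noise. No bound on the derivatives of the metric and no small-noise condition is required.
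\end{abstract}

\section{Introduction}

A system is contracting when it shortens infinitesimal displacements in some Riemannian metric, which may depend on time and on the state \cite{LS98}. Its trajectories then forget their initial conditions exponentially fast. The theory covers resetting systems \cite{ES06} and, in state-independent metrics, It\^o equations \cite{PTS09}.

Noisy discrete and hybrid systems were analysed by Pham \cite{Pham08}. Let one step multiply squared distances by at most $\beta<1$, and let the noise move the state by a distance $\sqrt C$. Theorem~1 of \cite{Pham08} bounds the mean distance between two trajectories, after transients, by $2\sqrt C/(1-\sqrt\beta)$. The same argument with Minkowski's inequality gives a mean square version. The resulting asymptotic bounds are
\begin{equation}\label{eq:old}
\frac{4C}{(1-\sqrt\beta)^2}\quad\text{(general metrics)},\qquad
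\frac{2C}{1-\beta}\quad\text{(state-independent metrics)}.
\end{equation}
The first bound makes no use of cancellation in the noise, and for weak contraction it exceeds the second by a factor of order $1/(1-\beta)$. The hybrid theorems of \cite{Pham08} are restricted to state-independent metrics, the general case being listed there as a direction for research.

Pham and Slotine \cite{PS13} stated a bound of the second form for all metrics, but that statement fails without further hypotheses (section~\ref{sec:opt}). Tsukamoto and Chung \cite[Theorem~2]{TC21} treat discrete systems with metrics lying between $\underline m\bfI$ and $\overline m\bfI$. They require $\beta\overline m/\underline m<1$, which forces contraction in the Euclidean metric. In continuous time, \cite{DCH15} and \cite[Theorem~1]{TC21} use bounds on two derivatives of the metric and need the noise to be small. The concentration bounds of \cite{LJC24,LMYC26} concern state-independent metrics. Riemannian metrics also appear in \cite{KH24,KLS26,Wu26}, for the different problem of convergence under a common noise or convergence in law.

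We show that the gap in (\ref{eq:old}) is governed by the rate $\Lambda$ at which the dynamics loses Euclidean volume. For additive $m$-dimensional Gaussian noise, of level at most $C/m$ in each direction, the long-run average of the mean square distance is at most
\[
\frac{4C}{(1-\sqrt\beta)^2}\,\tanh\frac{\Lambda}{2m},
\]
provided that the noise is nondegenerate or the initial laws have finite entropy. At $\Lambda=\infty$ this is the first bound in (\ref{eq:old}). At the least possible value $\Lambda=\frac m2\log(1/\beta)$ it is $4C/(1-\beta)$. For every value strictly in between, it is the best bound valid in all dimensions. The reason is that noise can displace a probability law only by raising its entropy, and in the long run it can add only as much entropy as the dynamics removes.

The ingredients have a history outside contraction theory. Playing entropy against moments is Nash's method \cite{Nash58}. The control of displacement by Fisher information is used in \cite{OV00}. Entropy bounds the drift of a symmetric random walk on a group; see \cite{GMM} for a sharp form, which also involves a hyperbolic tangent, and for Ledrappier's symmetrization, which we adapt in lemma~\ref{lem:mult}. For stationary diffusions, Fisher information is identified with the rate of volume loss in \cite[Proposition~1.4]{BBP}. To our knowledge, the contraction estimates below and their optimality are new.

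Section~\ref{sec:discrete} treats discrete systems, with additive and then state-dependent noise, and includes bounds valid at each time when the noise is nondegenerate. Section~\ref{sec:hybrid} treats hybrid systems. Section~\ref{sec:comments} proves optimality in the discrete case. Section~\ref{sec:example} gives an application to oscillators, and section~\ref{sec:persp} lists what remains open.

\textbf{Notations} The Euclidean norm is $|\cdot|$, and $\|X\|_2=(\E X^2)^{1/2}$. A metric is a continuous field of positive definite matrices, and its distance is the infimum of the lengths of connecting curves. Symmetric matrices are ordered as quadratic forms, and $D\bff$ is the Jacobian in the state. We write $\avg_k u_k=\limsup_{k\to\infty}\frac1k\sum_{j=1}^k u_j$. The noise of each trajectory is independent of its initial condition. The joint law of two trajectories is otherwise arbitrary, so independent noises are allowed.

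For a square integrable random vector $X\in\R^n$ with density $p$, let $h(X)=-\int p\log p$ and $N(X)=e^{2h(X)/n}/(2\pi e)$. If there is no density, $h(X)=-\infty$. We use the chain rule for entropy and the following classical facts (see \cite{Stam59,DCT91} for the inequalities).
\begin{itemize}
\item[(E1)] $N(X)\le\E|X-x|^2/n$ for every $x\in\R^n$. Moreover, $h$ is upper semicontinuous under convergence in mean square.
\item[(E2)] $N(X+Y)\ge N(X)+N(Y)$ for independent $X,Y$.
\item[(E3)] Let $h(Y)$ be finite, let $w\sim\mathcal N(0,\bfI_n)$ be independent of $Y$, and let $p_t$ be the density of $Y+\sqrt t\,w$. Put $J(t)=\int|\nabla p_t|^2/p_t$. Then $h(Y+w)-h(Y)=\frac12\int_0^1J$ (de Bruijn), and $n/J(t)-t$ is nondecreasing (Stam).
\end{itemize}

\section{Discrete systems}
\label{sec:discrete}

\subsection{Three lemmas}

We follow two quantities: the distance to a noise-free trajectory, and the entropy. The first lemma describes a noise-free step. Its part (i) is lemma~1 of \cite{Pham08}.

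\begin{lemma}[and definition]\label{lem:det}
Let $\bff:\R^n\to\R^n$ be $C^1$.

(i) Say that $\bff$ has \emph{rate} $\beta>0$ in the metrics $(\bfM,\bfM')$ if $D\bff(x)^T\bfM'(\bff(x))D\bff(x)\le\beta\bfM(x)$ for all $x$. Then $d_{\bfM'}(\bff(x),\bff(y))\le\sqrt\beta\,d_{\bfM}(x,y)$.

(ii) Say that $\bff$ has \emph{volume loss} at most $\Lambda$ if $\vol(\bff^{-1}(S))\le e^\Lambda\vol(S)$ for all Borel sets $S$, where $\vol$ is Lebesgue measure. Then $h(\bff(X))\ge h(X)-\Lambda$ whenever $X$ and $\bff(X)$ are square integrable.
\end{lemma}

\textbf{Proof} For (i), $\bff$ multiplies the length of every curve by at most $\sqrt\beta$. For (ii), we may assume that $h(X)$ is finite. Then $X$ has a density $p$, and $\bff(X)$ has a density $q$. By Jensen's inequality,
\[
h(X)-h(\bff(X))=\E\log\frac{q(\bff(X))}{p(X)}\le\log\int q\circ\bff\le\Lambda.\qquad\Box
\]

\textbf{Remark} The condition in (ii) does not involve the metric. It implies $|\det D\bff|\ge e^{-\Lambda}$, and is equivalent to this when $\bff$ is injective. If $\bff$ has a finite rate in metrics bounded above and below, the determinant bound alone suffices. Indeed $D\bff$ and its inverse are then bounded, so $\bff$ is a bi-Lipschitz diffeomorphism by Hadamard's theorem.

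The second lemma describes the addition of noise.

\begin{lemma}\label{lem:noise}
Let $Y\in\R^n$ be square integrable with finite entropy. Let $Z=Y+\sigma w$, where $\sigma$ is an $n\times m$ matrix and $w\sim\mathcal N(0,\bfI_m)$ is independent of $Y$. Let $r\ge0$ be continuous, with $\|r(Y)\|_2<\infty$ and $|r(y+\sigma v)-r(y)|\le\sqrt c\,|v|$ for all $y,v$. Then $\delta=h(Z)-h(Y)$ is nonnegative and
\[
\|r(Z)\|_2\le\|r(Y)\|_2+\sqrt{cm\tanh(\delta/2m)}\le\|r(Y)\|_2+\sqrt{c\delta/2}.
\]
\end{lemma}

\textbf{Proof} Suppose first that $n=m$ and $\sigma=\bfI$. Take $p_t$ and $J$ as in (E3), and let $u(t)^2=\int r^2p_t$. Since $\partial_tp_t=\frac12\Delta p_t$ and $|\nabla r|\le\sqrt c$ almost everywhere,
\[
(u^2)'=-\int r\,\nabla r\cdot\nabla p_t\le u\sqrt{cJ},
\qquad\text{so}\qquad u(1)\le u(0)+\frac{\sqrt c}2\int_0^1\sqrt J.
\]
Here $\delta=\frac12\int_0^1J>0$. Define $t_0>0$ by $\frac m2\log(1+1/t_0)=\delta$, and let $J_0(t)=m/(t+t_0)$. Then $\int_0^1(J-J_0)=0$. By (E3), $1/J-1/J_0$ is nondecreasing. Hence there is $t_*\in[0,1]$ such that $J\ge J_0$ before $t_*$ and $J\le J_0$ after it. The square root is concave and $J_0^{-1/2}$ is increasing, so
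\[
\int_0^1\big(\sqrt J-\sqrt{J_0}\big)\le\int_0^1\frac{J-J_0}{2\sqrt{J_0}}
=\frac12\int_0^1(J-J_0)\big(J_0^{-1/2}-J_0(t_*)^{-1/2}\big)\le0 .
\]
Finally, $e^{\delta/m}=\sqrt{(1+t_0)/t_0}$ gives
\[
\frac12\int_0^1\sqrt{J_0}=\sqrt m\,\big(\sqrt{1+t_0}-\sqrt{t_0}\big)=\sqrt{m\tanh(\delta/2m)}.
\]

Now let $\sigma$ be arbitrary, the case $\sigma=0$ being trivial. Only the projection of $w$ on the row space of $\sigma$ matters, and $m\tanh(\delta/2m)$ increases with $m$. We may therefore assume that $\sigma$ has rank $m$. A linear change of coordinates leaves $\delta$ unchanged and makes $\sigma=(\bfI_m,0)^T$. Write $Y=(Y',Y'')$ accordingly, and apply the first case conditionally on $Y''$. By the chain rule, the conditional entropy increments have mean $\delta$. Minkowski's inequality and the concavity of $\tanh$ on $[0,\infty[$ finish the proof. $\Box$

The third lemma solves the recursion common to all our theorems. For $0<\rho<1$, $\Lambda\ge0$ and $c,\alpha,s>0$, put
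\begin{equation}\label{eq:G}
\kappa=\frac{c}{\alpha s^2},\qquad
G=\left(\frac{4c\Lambda}{(1-\rho)^2}+\frac{cn(4+\log\kappa)}{1-\rho}\right)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:rec}
Let $B\ge0$. Let $\psi\ge0$ be such that $\psi^2$ is concave and nondecreasing on $[0,\infty[$, with $\psi(\delta)^2\le c\delta/2$. Consider numbers $U_k>0$, $h_k\in\R$ and $\delta_k\ge0$, and put $N_k=e^{2h_k/n}/(2\pi e)$. Assume that $N_k\le U_k^2/(n\alpha)$ for $k\ge1$, and that for $k\ge2$
\begin{equation}\label{eq:rec}
U_k=\rho U_{k-1}+B+\psi(\delta_k),\qquad \delta_k\le h_k-h_{k-1}+\Lambda .
\end{equation}

(a) Then $\avg_kU_k^2\le(B+\psi(\Lambda))^2/(1-\rho)^2$.

(b) Assume also that $U_1^2\le cn$, $N_1\ge s^2$, and $N_k\ge e^{-2\Lambda/n}N_{k-1}+s^2$ for $k\ge2$. Then $\kappa\ge1$, and $U_k\le G+2B/(1-\rho)$ for all $k$.
\end{lemma}

\textbf{Proof} (a) Let $S_k=\sum_{j=2}^k\delta_j$. By Cauchy--Schwarz, $U_k\le U_1+kB+\sqrt{ckS_k/2}=O(k+S_k)$. Since $h_k\le n\log U_k+O(1)$,
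\[
S_k\le k\Lambda+h_k-h_1\le k\Lambda+n\log k+nS_k/k+O(1).
\]
Thus $\limsup S_k/k\le\Lambda$. The triangle inequality in $\ell^2$ and Jensen's inequality give
\[
(1-\rho)\Big(\sum_{j=1}^kU_j^2\Big)^{1/2}\le U_1+\sqrt k\,B+\sqrt k\,\psi(S_k/k).
\]
Divide by $\sqrt k$ and use the continuity of $\psi$.

(b) From $s^2\le N_1\le c/\alpha$ we get $\kappa\ge1$. Let $\theta=2\Lambda/n$. Using $1-e^{-x}\ge x/(1+x)$,
\[
N_j\ge s^2\sum_{i=0}^{j-1}e^{-\theta i}\ge s^2\int_0^je^{-\theta t}dt\ge\frac{s^2j}{1+\theta j}.
\]
Hence $R_j=\log\big(N_j(\theta+1/j)/s^2\big)$ is nonnegative. Set $e_1=4$, and $e_j=2\delta_j/n$ for $j\ge2$. By (\ref{eq:rec}),
\begin{equation}\label{eq:ej}
e_j\le\theta+\log\frac j{j-1}+R_j-R_{j-1}\qquad(j\ge2).
\end{equation}

Fix $k$, and let $T=\sum_{j=1}^k\rho^{k-j}\le\min(k,1/(1-\rho))$. Then
\[
U_k\le BT+v,\qquad v=\frac{\sqrt{cn}}2\sum_{j=1}^k\rho^{k-j}\sqrt{e_j}.
\]
Chebyshev's sum inequality gives $\sum_j\rho^{k-j}\sqrt{k/j}\le\frac Tk\sum_j\sqrt{k/j}\le2T$. With the weights $\omega_j=\rho^{k-j}\sqrt{j/k}$, Cauchy--Schwarz therefore yields
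\[
v^2\le\frac{cnT}2\sum_{j=1}^k\omega_je_j .
\]
The weights increase to $\omega_k=1$ and the $R_j$ are nonnegative. Summation by parts thus gives $\sum_{j\ge2}\omega_j(R_j-R_{j-1})\le R_k$. Next, $\sqrt j\log\frac j{j-1}\le(j-1)^{-1/2}\le4(\sqrt j-\sqrt{j-1})$, so that $4\omega_1+\sum_{j\ge2}\omega_j\log\frac j{j-1}\le4$. Writing $z=v^2/(cnT)$, we obtain from (\ref{eq:ej})
\[
2z\le4+\theta T+R_k .
\]

It remains to bound $R_k$. With $y=B^2T/(cn)$ we have $U_k^2\le cnT(\sqrt y+\sqrt z)^2\le cnT(1+y)(1+z)$. As $T\le k$,
\[
R_k\le\log\big(\kappa(1+y)(1+z)(1+\theta T)\big)\le\log\kappa+y+z+\theta T .
\]
Hence $z\le4+\log\kappa+2\theta T+y$. This gives $v^2\le G^2+B^2T^2$, and so $U_k\le G+2BT$. $\Box$

\subsection{Additive noise}

\begin{theorem}[Discrete contraction with bounded volume loss]\label{th:add}
Consider in $\R^n$ the system
\[
\bfa_{k+1}=\bff(\bfa_k,k)+\sigma_kw_{k+1},
\]
where the $\sigma_k$ are $n\times m$ matrices and the $w_k\sim\mathcal N(0,\bfI_m)$ are independent. Let $\bfM_k(x)$ be metrics with distances $d_k$. Assume, for all $k$ and $x$:
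\begin{itemize}
\item[\textbf{(H1)}] $\bff(\cdot,k)$ has rate $\beta=\rho^2$ in $(\bfM_k,\bfM_{k+1})$, where $0<\rho<1$, and $\bfM_k(x)\ge\alpha\bfI$ with $\alpha>0$;
\item[\textbf{(H2)}] $\sigma_k^T\bfM_{k+1}(x)\sigma_k\le c\bfI_m$;
\item[\textbf{(H3)}] $\bff(\cdot,k)$ has volume loss at most $\Lambda$, where $\Lambda\ge0$.
\end{itemize}
Let $\bfa_k,\bfb_k$ be two trajectories such that $d_0(\bfa_0,0)$ and $d_0(\bfb_0,0)$ are square integrable.

(a) If $\sigma_0$ has rank $n$, or if $\bfa_0$ and $\bfb_0$ have finite entropy, then, with $C=cm$,
\begin{equation}\label{eq:main}
\avg_k\,\E\,d_k(\bfa_k,\bfb_k)^2\le\frac{4C}{(1-\sqrt\beta)^2}\tanh\frac\Lambda{2m}.
\end{equation}

(b) If $\sigma_k\sigma_k^T\ge s^2\bfI$ for all $k$, with $s>0$, then for all $k\ge0$, with $G$ as in (\ref{eq:G}),
\begin{equation}\label{eq:unif}
\|d_k(\bfa_k,\bfb_k)\|_2\le\rho^k\,\|d_0(\bfa_0,\bfb_0)\|_2+2G .
\end{equation}
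\end{theorem}

\textbf{Proof} Let $\bfx_k$ be a noise-free trajectory. Put $r_k=d_k(\cdot,\bfx_k)$, $u_k=\|r_k(\bfa_k)\|_2$, $h_k=h(\bfa_k)$ and $Y_k=\bff(\bfa_{k-1},k-1)$. Measuring a straight segment with (H2) gives
\[
|r_k(y+\sigma_{k-1}v)-r_k(y)|\le\sqrt c\,|v|.
\]
Also $\|r_k(Y_k)\|_2\le\rho u_{k-1}$ and $r_k(y)\ge\sqrt\alpha\,|y-\bfx_k|$. So all $u_k$ are finite and all the vectors involved are square integrable.

Under either assumption of (a), $h_1$ is finite. By lemmas \ref{lem:det} and \ref{lem:noise}, so are $h(Y_k)$ and $h_k$ for $k\ge2$. With $\delta_k=h_k-h(Y_k)$ and $\psi(\delta)^2=cm\tanh(\delta/2m)$, these lemmas give
\[
u_k\le\rho u_{k-1}+\psi(\delta_k),\qquad0\le\delta_k\le h_k-h_{k-1}+\Lambda .
\]
Define $U_k$ by (\ref{eq:rec}) with $B=0$ and $U_1=u_1$. Then $u_k\le U_k$, and $N_k\le U_k^2/(n\alpha)$ by (E1). Lemma~\ref{lem:rec}(a) bounds $\avg_ku_k^2$ by a quarter of the right side of (\ref{eq:main}). The same holds for $\bfb_k$ with the same $\bfx_k$, and the triangle inequality proves (a).

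For (b), condition on $\bfa_0$ and take $\bfx_0=\bfa_0$. As $\sigma_0$ has rank $n$, only an $n$-dimensional projection of $w_1$ acts, so $u_1^2\le cn$. Moreover $N(\sigma_kw_{k+1})\ge s^2$. Thus $N_1\ge s^2$, and (E2) with lemma~\ref{lem:det} gives $N_k\ge e^{-2\Lambda/n}N_{k-1}+s^2$. By lemma~\ref{lem:rec}(b), $u_k\le G$ for every value of $\bfa_0$. The same holds for $\bfb_k$ and the noise-free trajectory issued from $\bfb_0$. The two noise-free trajectories are within $\rho^kd_0(\bfa_0,\bfb_0)$ of each other, which proves (\ref{eq:unif}). $\Box$

\textbf{Remarks}
\begin{itemize}
\item Under (H2), one noise increment has mean square length at most $C=cm$. This is the value of $C$ with which we compare (\ref{eq:main}) and (\ref{eq:old}). For very anisotropic noise, (\ref{eq:old}) may hold with a smaller $C$, and one can take the better of the two bounds.
\item Along a noise-free trajectory, (H1) and (H3) give $e^{-k\Lambda}\le\rho^{nk}(\det\bfM_0(\bfx_0)/\alpha^n)^{1/2}$. Hence $\Lambda\ge n\log(1/\rho)$. Since one can always reduce to $m\le n$, the least possible value of $\Lambda/m$ is $\log(1/\rho)$. There the right side of (\ref{eq:main}) equals $4C/(1-\beta)$.
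\item If $\Lambda=O(n(1-\beta))$, then $G^2=O\big(cn(1+\log\kappa)/(1-\beta)\big)$. For $\sigma_k=s\bfI$, one can take for $\kappa$ the ratio of the upper and lower bounds of the metric.
\end{itemize}

\subsection{State-dependent noise}

When the covariance depends on the state, the noise step is no longer a heat flow and may even lower the entropy. The next lemma replaces lemma~\ref{lem:noise}. In this subsection, $K$ and $K_1$ denote positive constants depending only on $n$ and $\mu$, and $K$ may change from line to line.

\begin{lemma}\label{lem:mult}
Let $2\bfI\le\bfA(y)\le2\mu\bfI$ and $\|\bfA(y)-\bfA(y')\|\le\sqrt2\,\ell\,|y-y'|$ on $\R^n$. Let $Y$ be square integrable with finite entropy, and let $Z$ have law $\mathcal N(Y,\bfA(Y))$ given $Y$. Put $\delta=h(Y+\xi)-h(Y)$, where $\xi\sim\mathcal N(0,\bfI_n)$ is independent of $Y$. Then, for every $\sqrt c$-Lipschitz function $r\ge0$,
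\begin{align}
\|r(Z)\|_2&\le\|r(Y)\|_2+K\sqrt{c(\delta+\ell^2)},\label{eq:m1}\\
h(Z)&\ge h(Y)+\delta/2-K_1\ell^2.\label{eq:m2}
\end{align}
\end{lemma}

\textbf{Proof} Write $Z=Y+\xi+V$. Here $\xi$ is independent of $(Y,V)$, and given $Y=y$ the vector $V$ has the density $\pi_y$ of $\mathcal N(0,\bfA(y)-\bfI)$. Let $p$ and $\varphi$ be the densities of $Y$ and $\xi$. The covariances $\bfA(y)-\bfI$ lie between $\bfI$ and $2\mu\bfI$, so $\pi_y(v)\le e^{-|v|^2/4\mu}$. Differentiating along a segment of covariance matrices gives
\begin{equation}\label{eq:pi}
\begin{aligned}
|\log\pi_y(v)-\log\pi_{y'}(v)|&\le K\ell\,|y-y'|(1+|v|^2),\\
\big|\sqrt{\pi_y(v)}-\sqrt{\pi_{y'}(v)}\big|&\le K\ell\,|y-y'|(1+|v|^2)e^{-|v|^2/8\mu}.
\end{aligned}
\end{equation}

\emph{Step 1: translations.} The number $\delta$ is the mean, over $\xi$, of the relative entropy of $p(\cdot-\xi)$ with respect to $p*\varphi$. Relative entropy dominates the squared $L^2$ distance between the square roots of the densities. So $\delta$ is at least the variance of the $L^2$-valued random variable $\sqrt p(\cdot-\xi)$. If $F$ is the unitary Fourier transform of $\sqrt p$, this reads
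\[
\delta\ge\int(1-e^{-|\omega|^2})\,|F(\omega)|^2d\omega .
\]
Since $|e^{i\omega\cdot x}-1|^2\le\min(4,|\omega|^2|x|^2)\le2(4+|x|^2)(1-e^{-|\omega|^2})$, it follows that
\begin{equation}\label{eq:transl}
\int\big(\sqrt{p(y+x)}-\sqrt{p(y)}\big)^2dy\le2(4+|x|^2)\,\delta\qquad(x\in\R^n).
\end{equation}

\emph{Step 2: symmetrization.} The density of $(Y,\xi,V)$ is $P(y,\xi,v)=p(y)\varphi(\xi)\pi_y(v)$. For $t\in[0,1]$, let
\[
\iota_t(y,\xi,v)=(y',-\xi,-v),\qquad y'=y+2t(\xi+v).
\]
This involution preserves volume and the weight $W=(1+|\xi|+|v|)^3$. Put $P'=P\circ\iota_t$. As $\varphi$ and $\pi_y$ are even,
\[
\sqrt P-\sqrt{P'}=\sqrt{\varphi(\xi)}\Big[\big(\sqrt{p(y)}-\sqrt{p(y')}\big)\sqrt{\pi_y(v)}+\sqrt{p(y')}\big(\sqrt{\pi_y(v)}-\sqrt{\pi_{y'}(v)}\big)\Big].
\]
Integrating first in $y$, with (\ref{eq:pi}) and (\ref{eq:transl}), we get $\int W^2(\sqrt P-\sqrt{P'})^2\le K(\delta+\ell^2)$. For any $\Phi$ with $\Phi\circ\iota_t=-\Phi$, Cauchy--Schwarz then gives
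\begin{equation}\label{eq:sym}
\E\Phi=\frac12\int\Phi\,(\sqrt P+\sqrt{P'})(\sqrt P-\sqrt{P'})\le K\sqrt{\delta+\ell^2}\;\|\Phi/W\|_2 .
\end{equation}

\emph{Step 3: distance.} The vector $Z_t=Y+t(\xi+V)$ has a density and is invariant under $\iota_t$. Let $u(t)=\|r(Z_t)\|_2$. For almost every $t$ we have $(u^2)'=2\E\Phi$, where $\Phi=r(Z_t)\nabla r(Z_t)\cdot(\xi+V)$ changes sign under $\iota_t$. By (\ref{eq:sym}), $(u^2)'\le K\sqrt{c(\delta+\ell^2)}\,u$. This proves (\ref{eq:m1}).

\emph{Step 4: entropy.} The pair $(Z,V)$ is a volume-preserving image of $(Y+\xi,V)$, so
\[
h(Z)+h(V|Z)=h(Y)+\delta+h(V|Y+\xi).
\]
Conditioning lowers entropy, so $h(V|Y+\xi)\ge h(V|Y,\xi)=-\E\log\pi_Y(V)$. Relative entropy is nonnegative, so $h(V|Z)\le-\E\log\pi_Z(V)$. Therefore
\[
h(Z)\ge h(Y)+\delta-\E\Phi,\qquad\Phi=\log\pi_Y(V)-\log\pi_Z(V).
\]
The involution $\iota_{1/2}$ exchanges $Y$ and $Z$, and hence changes the sign of $\Phi$. By (\ref{eq:pi}), $|\Phi|\le K\ell W$. Thus $\E\Phi\le K\ell\sqrt{\delta+\ell^2}\le\delta/2+K_1\ell^2$, which is (\ref{eq:m2}). $\Box$

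\begin{theorem}[State-dependent noise]\label{th:mult}
Consider the system $\bfa_{k+1}=\bff(\bfa_k,k)+\sigma(\bfa_k,k)w_{k+1}$ under (H1) and (H3). Assume that $\sigma(x,k)\sigma(x,k)^T=\bfA_k(\bff(x,k))$, where for some $s>0$ and all $k,y,y'$
\[
s^2\bfI\le\bfA_k(y)\le\mu s^2\bfI,\qquad
\|\bfA_k(y)-\bfA_k(y')\|\le\ell s\,|y-y'|,\qquad
s^2\bfM_k(y)\le c\bfI .
\]
Let $\kappa=c/(\alpha s^2)$. There is $K=K(n,\mu)$ such that any two trajectories satisfy, for all $k\ge0$,
\begin{equation}\label{eq:mult}
\|d_k(\bfa_k,\bfb_k)\|_2\le\rho^k\|d_0(\bfa_0,\bfb_0)\|_2
+K\left(\frac{c(\Lambda+\ell^2)}{(1-\rho)^2}+\frac{c(1+\log\kappa)}{1-\rho}\right)^{1/2}.
\end{equation}
\end{theorem}

Here $\bff(\cdot,k)$ is bi-Lipschitz, by the remark after lemma~\ref{lem:det}. So every bounded, uniformly nondegenerate and uniformly Lipschitz $\sigma$ has the required form.

\textbf{Proof} As before, it suffices to bound $u_k$ when $\bfa_0=\bfx_0$ is deterministic. Minkowski's inequality gives $u_k\le\rho u_{k-1}+\sqrt{cn\mu}$, which settles the case $\ell>1$.

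Let $\ell\le1$. Rescale the state so that $s^2=2$; this does not change $c$, $\kappa$, $\ell$, $\mu$ or $\Lambda$. For $k\ge2$, apply lemma~\ref{lem:mult} to $Y=\bff(\bfa_{k-1},k-1)$ and $Z=\bfa_k$. Put $\delta_k=(\delta+\ell^2)/2$, $\Lambda'=\Lambda+(K_1+1)\ell^2$ and $c'=Kc$. For $K$ large enough,
\[
u_1^2\le c'n,\qquad u_k\le\rho u_{k-1}+\sqrt{c'\delta_k/2},\qquad\delta_k\le h_k-h_{k-1}+\Lambda' .
\]
Since $h(Z)\ge h(Z|Y)$, we have $N_k\ge2$ for all $k\ge1$. By (E2), $e^{2\delta/n}\ge1+1/N(Y)$, so (\ref{eq:m2}) also gives
\[
N_k\ge e^{-2K_1\ell^2/n}\sqrt{N(Y)(N(Y)+1)} .
\]
Use the first bound if $N(Y)\le1$ and the second otherwise. In both cases
\[
N_k\ge e^{-2K_1\ell^2/n}\big(N(Y)+\tfrac13\big)\ge e^{-2\Lambda'/n}N_{k-1}+s'^2,\qquad s'^2=\tfrac13e^{-2K_1}.
\]
Lemma~\ref{lem:rec}(b), with parameters $c',\Lambda',s'$ and $B=0$, gives (\ref{eq:mult}). $\Box$

\section{Hybrid systems}
\label{sec:hybrid}

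We turn to the resetting model of \cite{Pham08}, with dwell-time $\tau$ and additive reset noise:
\begin{align}
\bfa(k\tau^+)&=\bff_d(\bfa(k\tau^-),k)+\sigma_d(k)w_k&&(k\ge0),\label{eq:reset}\\
d\bfa&=\bff_c(\bfa,t)\,dt+\sigma_c(\bfa,t)\,dW&&(k\tau<t<(k+1)\tau).\label{eq:flow}
\end{align}
The $w_k$ are standard Gaussian vectors, independent of each other and of the Wiener process $W$. The continuous noise may be degenerate and state-dependent. Put $\bfA=\sigma_c\sigma_c^T$, and let $\bfg$ have components $\bfg_i=\frac12\sum_j\partial_j\bfA_{ij}$. For additive noise, $\bfg=0$.

Let $\bfM(x,t)\ge\alpha\bfI$, $\alpha>0$, be a metric with distance $d_t$. It may jump at the resets. We assume that $\bff_c$, $\sigma_c$ and $\bfM$ extend smoothly to each closed dwell interval. We also assume that $\bfM$, and each spatial derivative of order at least one of $\bff_c$ and $\sigma_c$, are bounded there. These bounds may depend on the interval and do not enter the estimates. The quantitative hypotheses are the following.
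\begin{itemize}
\item[(i)] Each $\bff_d(\cdot,k)$ has rate $\beta>0$ in $(\bfM(\cdot,k\tau^-),\bfM(\cdot,k\tau^+))$ and volume loss at most $\Lambda_d$. Moreover $\sigma_d(k)^T\bfM(x,k\tau^+)\sigma_d(k)\le c_d\bfI$ for all $x$.
\item[(ii)] Between resets, for some $\lambda\in\R$,
\begin{gather*}
\partial_t\bfM+(\bff_c\cdot\nabla)\bfM+D\bff_c^T\bfM+\bfM D\bff_c\le-2\lambda\bfM,\\
\sigma_c^T\bfM\sigma_c\le c_c\bfI,\qquad(\bfg^T\bfM\bfg)^{1/2}\le g_0,\qquad\dv(\bff_c-\bfg)\ge-\Lambda_c .
\end{gather*}
\end{itemize}
Write $I_j(t)=\int_0^te^{-j\lambda t'}dt'$ for $j=1,2$. We first examine one dwell interval, taken to be $[0,\tau]$.

\begin{lemma}\label{lem:flow}
Assume (ii). Let $\bfa(t)$ solve (\ref{eq:flow}), with $\bfa(0)$ square integrable and of finite entropy. Let $\bfx(t)$ be a noise-free solution and $u(t)=\|d_t(\bfa(t),\bfx(t))\|_2$. Then $S(t)=h(\bfa(t))-h(\bfa(0))+\Lambda_ct$ is nonnegative and nondecreasing, and
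\begin{equation}\label{eq:ut}
u(t)\le e^{-\lambda t}u(0)+g_0I_1(t)+\sqrt{c_cI_2(t)S(t)/2}.
\end{equation}
\end{lemma}

\textbf{Proof} Suppose first that $\bfa(0)$ has a smooth, compactly supported density $p_0$. By (ii), $\sigma_c$ is bounded. We use the following facts from \cite[Ch.~4]{Kun90}. Equation (\ref{eq:flow}) generates a flow of diffeomorphisms $\Psi_t$. The spatial derivatives of $\Psi_t^{-1}$ have moments of all orders, bounded uniformly in $x$ and $t\le\tau$. Finally, $\E(1+|\Psi_t^{-1}(x)|)^{-j}=O((1+|x|)^{-j})$ for every $j$.

Hence the density $p=\E\big[(p_0\circ\Psi_t^{-1})\,|\det D\Psi_t^{-1}|\big]$ of $\bfa(t)$ is smooth in $x$ and, together with its derivatives, decays faster than any power. This justifies the integrations by parts below in the Fokker--Planck equation
\begin{equation}\label{eq:FP}
\partial_tp=-\dv\big((\bff_c-\bfg)p\big)+\tfrac12\dv(\bfA\nabla p).
\end{equation}
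Let $J(t)=\int_{p>0}\nabla p^T\bfA\nabla p/p$. With $H_\epsilon(p)=(p+\epsilon)\log(p+\epsilon)-\epsilon\log\epsilon$, equation (\ref{eq:FP}) gives
\[
-\frac d{dt}\int H_\epsilon(p)=\frac12\int\frac{\nabla p^T\bfA\nabla p}{p+\epsilon}
+\int\big(p-\epsilon\log(1+p/\epsilon)\big)\dv(\bff_c-\bfg).
\]
The factor in front of the divergence lies in $[0,p]$ and tends to $p$ as $\epsilon\downarrow0$, while $H_\epsilon(p)$ decreases to $p\log p$. Integrating in time and letting $\epsilon\downarrow0$, we obtain
\begin{equation}\label{eq:JS}
\frac12\int_0^tJ\le S(t).
\end{equation}

The function $r(x,t)=d_t(x,\bfx(t))$ is locally Lipschitz and grows linearly in $x$. By (ii), the noise-free flow multiplies lengths by at most $e^{-\lambda t'}$ in time $t'$. Almost everywhere, therefore,
\[
\partial_tr+\bff_c\cdot\nabla r\le-\lambda r,\qquad|\bfg\cdot\nabla r|\le g_0,\qquad|\sigma_c^T\nabla r|\le\sqrt{c_c}.
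\]
Test (\ref{eq:FP}) against $e^{2\lambda t}r^2$ times a spatial cutoff, and let the cutoff tend to $1$. Since $|\int r\,\nabla r^T\bfA\nabla p|\le u\sqrt{c_cJ}$, the continuous function $y(t)=e^{\lambda t}u(t)$ satisfies
\[
y(t)^2\le y(0)^2+2\int_0^tq\,y,\qquad q(t)=e^{\lambda t}\big(g_0+\tfrac12\sqrt{c_cJ(t)}\big).
\]
Add $\epsilon>0$ to the right side. Its square root then has derivative at most $q$, so $y(t)\le y(0)+\int_0^tq$ in the limit. Cauchy--Schwarz and (\ref{eq:JS}) give (\ref{eq:ut}).

For a general initial law, condition on a large ball and mollify. This gives smooth, compactly supported laws, which can be realized by vectors $\bfa^i(0)\to\bfa(0)$ in mean square. They satisfy $\liminf h(\bfa^i(0))\ge h(\bfa(0))$, because mollification does not lower entropy. The coefficients are Lipschitz, so $\bfa^i(t)\to\bfa(t)$ in mean square. Thus $u^i(t)\to u(t)$, and $\limsup S^i(t)\le S(t)$ by (E1). Both $S\ge0$ and (\ref{eq:ut}) pass to the limit. Applying $S\ge0$ on subintervals shows that $S$ is nondecreasing. $\Box$

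One statement now covers all signs of $\lambda$, as well as expanding resets.

\begin{theorem}[Hybrid contraction in state-dependent metrics]\label{th:hyb}
Assume the regularity above, (i), (ii) and $\rho:=\sqrt\beta\,e^{-\lambda\tau}<1$. Put
\[
c=c_d+\beta c_cI_2(\tau),\qquad B=\sqrt\beta\,g_0I_1(\tau),\qquad\Lambda=\max(0,\Lambda_d+\tau\Lambda_c).
\]
Let $\bfa,\bfb$ be two trajectories whose distances to the origin at time $0^-$ are square integrable, and let $D(t)=\|d_t(\bfa(t),\bfb(t))\|_2$.

(a) If $\sigma_d(0)$ has rank $n$, or if $\bfa(0^-)$ and $\bfb(0^-)$ have finite entropy, then
\[
\avg_kD(k\tau^+)^2\le\frac{4\big(B+\sqrt{c\Lambda/2}\big)^2}{(1-\rho)^2}.
\]

(b) If $\sigma_d(k)\sigma_d(k)^T\ge s^2\bfI$ for all $k$, with $s>0$, then for $k\tau^+\le t<(k+1)\tau$, with $G$ as in (\ref{eq:G}),
\[
D(t)\le\beta^{(k+1)/2}e^{-\lambda t}D(0^-)+2\big(1+\beta^{-1/2}\big)\Big(G+\frac{2B}{1-\rho}\Big).
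\]
At $t=k\tau^+$ the factor $1+\beta^{-1/2}$ can be omitted.
\end{theorem}

\textbf{Proof} Let $\bfx(t)$ be a noise-free hybrid trajectory and $u(t)=\|d_t(\bfa(t),\bfx(t))\|_2$. Let $u_k$ and $h_k$ be the values of $u$ and $h(\bfa)$ at time $(k-1)\tau^+$. As in theorem~\ref{th:add}, and by lemma~\ref{lem:flow}, they are finite. Denote by $S$ the final value of $S(t)$ on the next dwell interval, and by $\delta$ the entropy added by the noise of the reset that ends it. Lemmas \ref{lem:flow}, \ref{lem:det} and \ref{lem:noise}, followed by Cauchy--Schwarz, give
\[
u_{k+1}\le\sqrt\beta\Big(e^{-\lambda\tau}u_k+g_0I_1(\tau)+\sqrt{c_cI_2(\tau)S/2}\Big)+\sqrt{c_d\delta/2}
\le\rho u_k+B+\sqrt{c(S+\delta)/2}.
\]
Moreover $\delta_{k+1}:=S+\delta\le h_{k+1}-h_k+\Lambda$. Define $U_k\ge u_k$ by (\ref{eq:rec}), with $\psi(\delta)=\sqrt{c\delta/2}$ and $U_1=u_1$. Lemma~\ref{lem:rec}(a) and the triangle inequality prove (a).

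For (b), condition on $\bfa(0^-)$ and start $\bfx$ there. Then $u_1^2\le c_dn\le cn$ and $N_1\ge s^2$. Since $S\ge0$, lemma~\ref{lem:det} and (E2) give $N_{k+1}\ge e^{-2\Lambda/n}N_k+s^2$. Hence $U_k\le G+2B/(1-\rho)$ for all $k$. For $(k-1)\tau<t<k\tau$, (\ref{eq:ut}) gives
\[
u(t)\le\max(1,e^{-\lambda\tau})\,U_k+\beta^{-1/2}(U_{k+1}-\rho U_k)\le U_k+\beta^{-1/2}U_{k+1}.
\]
The same estimates hold for $\bfb$. The distance between the two noise-free trajectories accounts for the transient term. $\Box$

\section{Comments}
\label{sec:comments}

\subsection{Noisy and noise-free trajectories}

Each proof above compares one noisy trajectory with a noise-free one before using the triangle inequality. We record that intermediate result.

\begin{corollary}\label{cor}
In theorems \ref{th:add} and \ref{th:hyb}, let $\bfb$ be instead a noise-free trajectory with a deterministic initial state, on which no entropy condition is imposed. Then the bounds in (a) hold divided by $4$, and the bounds in (b) hold with their constant terms divided by $2$. The bound (\ref{eq:mult}) also holds for such a $\bfb$.
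\end{corollary}

For $\bff(x)=\rho x$ and $\sigma=\bfM=\bfI_n$, the corollary to theorem~\ref{th:add}(a) gives $n/(1-\beta)$, which is the exact stationary value.

\subsection{Optimality of the average bound}
\label{sec:opt}

\begin{proposition}\label{prop:opt}
Let $0<\rho<1$, $\theta>\log(1/\rho)$ and $\epsilon>0$. For all large $m$, there are a smooth time-invariant system in $\R^{m+1}$ and two independent trajectories satisfying the hypotheses of theorem~\ref{th:add}(a), with $\beta=\rho^2$ and $\Lambda=m\theta$, such that the left side of (\ref{eq:main}) is at least $1-\epsilon$ times the right side.
\end{proposition}

\textbf{Proof} \emph{The system.} Fix $\nu$ with $e^{-\theta}<\nu<\rho$. Write the state as $(y,z)\in\R^m\times\R$, and let $g(y)=\sqrt{1+|y|^2}$. Choose a smooth odd function $\chi$, concave on $[0,\infty[$ and equal to $1$ on $[1,\infty[$, with $0\le\chi'\le2$. Put
\[
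\phi(y,z)=z+g(y)\chi(z).
\]
Then $\partial_z\phi\ge1$ and $|\partial_y\phi|\le1$, so $(y,\phi)$ are global coordinates. Let $\bff$ act in these coordinates as $(y,\phi)\mapsto(\nu y,\rho\phi)$. Take the metric $d\phi^2+m^{-1}|dy|^2$, and $\sigma=(\bfI_m,0)^T$ in the coordinates $(y,z)$. Then (H1) holds, and (H2) holds with $c=1+1/m$.

\emph{Volume loss.} Let $z>0$ and $\bff(y,z)=(\nu y,z')$, so that $z'>0$. We have $z\ge\chi(z)/2$, and $z'\le\chi(z')$ if $z'<1$. The identity $\phi(\nu y,z')=\rho\phi(y,z)$ therefore gives
\begin{equation}\label{eq:chi}
z'<1\ \Longrightarrow\ \chi(z')\ge q(y)\chi(z),\qquad q(y)=\rho\,\frac{1/2+g(y)}{1+g(\nu y)}.
\end{equation}
Here $q\ge\rho/2$ everywhere. Since $\nu<\rho$, there are $R$ and $q_0>1$, independent of $m$, with $q(y)\ge q_0$ for $|y|\ge R$. Now
\[
\det D\bff=\rho\nu^m\,\frac{1+g(y)\chi'(z)}{1+g(\nu y)\chi'(z')}.
\]
If $|y|\ge R$, then $z'\ge1$ or $z'>z$, and the fraction is at least $1$. If $|y|<R$, it is at least $1/(1+2\sqrt{1+R^2})$. The same bounds hold for $z\le0$, by symmetry and continuity. As $\bff$ is injective, its volume loss is at most $m\log(1/\nu)+O(1)$. This is less than $m\theta$ for large $m$.

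\emph{Distance.} Let $y_0\sim\mathcal N(0,\bfI_m/(1-\nu^2))$, so that $y_k$ is stationary. Let $z_0$ be independent of $y_0$ and uniform on $[1,2]$. Then $z_k>0$ for all $k$. The sequence $-\log\chi(z_k)$ is nonnegative and starts at $0$. By (\ref{eq:chi}), its increment is at most $\log(2/\rho)$ when $|y_k|<R$. It is at most $-\log q_0$ when $|y_k|\ge R$ and $z_{k+1}<1$, and at most $0$ otherwise. Consequently
\[
\frac1k\sum_{j=1}^k\Prob(z_j<1)\le\eta_m:=\Big(1+\frac{\log(2/\rho)}{\log q_0}\Big)\Prob(|y_0|<R),
\]
and $\eta_m\to0$ as $m\to\infty$. Next,
\[
\phi(\bfa_{k+1})=\rho\phi(\bfa_k)+\chi(z_{k+1})\Gamma_k,\qquad\Gamma_k=g(y_{k+1})-g(\nu y_k).
\]
We have $|\Gamma_k|\le|w_{k+1}|$, and $w_{k+1}$ is independent of $z_{k+1}$. Also
\[
\E\Gamma_k\ge(1-\nu)\E|y_0|-1=\sqrt{\tfrac{1-\nu}{1+\nu}}\;\E|w_1|-1 .
\]
Since $\E\phi(\bfa_k)$ is bounded, averaging the recursion yields
\[
(1-\rho)\liminf_{k\to\infty}\frac1k\sum_{j=1}^k\E\phi(\bfa_j)\ge\Big(\sqrt{\tfrac{1-\nu}{1+\nu}}-\eta_m\Big)\E|w_1|-1 .
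\]
Let $\bfb$ be an independent trajectory with $z_0$ uniform on $[-2,-1]$. By symmetry, the same bound holds for $-\phi(\bfb_j)$. Finally, $d_j(\bfa_j,\bfb_j)\ge\phi(\bfa_j)-\phi(\bfb_j)$ and $\E|w_1|\sim\sqrt m$. By Jensen's inequality, the left side of (\ref{eq:main}) is at least
\[
(1-o(1))\,\frac{4m}{(1-\rho)^2}\,\frac{1-\nu}{1+\nu}.
\]
As $\nu\downarrow e^{-\theta}$, the last fraction tends to $\tanh(\theta/2)$. $\Box$

\textbf{Remarks}
\begin{itemize}
\item Letting $\theta\to\infty$ shows that the first bound in (\ref{eq:old}) cannot be improved in terms of $C$ and $\beta$ alone. Some additional information, such as (H3), is needed.
\item In this example $\tr(\sigma^T\bfM\sigma)\le2$. Theorem~1 of \cite{PS13} would thus give the asymptotic bound $4/(1-\beta)$, whereas the true value grows linearly in $m$. In the proof of Proposition~2 of that paper, the dependence of the metric on the noise along the perturbed curve is not taken into account.
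\end{itemize}

\subsection{The terms of the uniform bounds}

For a noisy and a noise-free trajectory, none of the terms in $\Lambda$, $\log\kappa$ and $\ell^2$ can be removed from (\ref{eq:mult}), even in dimension three. The first two examples below apply to (\ref{eq:unif}) as well. The sign $\gtrsim$ hides absolute constants.

Write the state as $(y,v,z)$, and let $\phi_k=z+g_k(y)$, where $g_k$ is smooth and $|g_k'|\le1$. Let $\bff(\cdot,k)$ be the map $\mathrm{diag}(\nu_k,\zeta_k,\rho)$ from the coordinates $(y,v,\phi_k)$ to the coordinates $(y,v,\phi_{k+1})$, with $0<\nu_k\le\rho\le\zeta_k$. Its determinant is $\nu_k\zeta_k\rho$. It has rate $\rho^2$ in the metrics
\[
dy^2+P_k\,dv^2+d\phi_k^2,\qquad P_0=1,\quad P_{k+1}=\rho^2P_k/\zeta_k^2 .
\]
Add independent noises to $y,v,z$, of variance $1$ unless stated otherwise. Then $c$ is of order $1$ and $\kappa$ is of order $1/\inf_kP_k$. Start both trajectories at $y=v=\phi_0=0$. Since $\phi_k(\bfx_k)=0$,
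\[
\E\,d_k(\bfa_k,\bfx_k)\ge\E\phi_k(\bfa_k)=\sum_{j=1}^k\rho^{k-j}\Gamma_j,\qquad
\Gamma_j=\E\big[g_j(y_j)-g_j(\nu_{j-1}y_{j-1})\big].
\]
We evaluate this at $k_0=\lceil1/(1-\rho)\rceil$, where the weights have sum at least $(1-e^{-1})/(1-\rho)$.

\emph{The term in $\Lambda$.} Take $\nu_k=\nu$ and $\zeta_k=\rho$. The variance $V_j$ of $y_j$ is at most $1/(1-\nu^2)$, and that of $\nu y_{j-1}$ is $V_j-1$. For $g_j=|\cdot|$ we would get $\Gamma_j=\sqrt{2/\pi}\,(\sqrt{V_j}-\sqrt{V_j-1})\ge\sqrt{(1-\nu^2)/2\pi}$. A close smooth approximation thus gives $\Gamma_j\ge\frac13\sqrt{1-\nu^2}$. Here $\kappa$ is bounded and $\Lambda=\log(1/\nu\rho^2)\le3\log(1/\nu)$. The mean square distance is therefore $\gtrsim\min(1,\Lambda)/(1-\rho)^2$.

\emph{The term in $\log\kappa$.} Keep these $g_j$, with $1/2\le\nu\le\rho$. Take $(\nu_k,\zeta_k)=(\nu,\rho^2/\nu)$ for $k<k_0$, and $(\rho,\rho)$ afterwards. Now $\Lambda=3\log(1/\rho)$ is as small as possible, and $\kappa$ is of order $(\rho/\nu)^{2k_0}$. The mean square distance at time $k_0$ is $\gtrsim(1-\nu^2)/(1-\rho)^2\gtrsim(1+\log\kappa)/(1-\rho)$.

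\emph{The term in $\ell^2$.} Take $\nu_k=\zeta_k=\rho$ and $\ell_0\le1/2$. At step $j$, let $Y=\rho y_{j-1}$, and choose $\vartheta\in\{0,\pi/2\}$ with $\E\cos^2(Y+\vartheta)\ge1/2$. Give the noise in $y$ the variance $A(Y)=1\pm\ell_0\cos(Y+\vartheta)$. Then
\[
\E\cos(y_j+\vartheta)=\E\big[e^{-A(Y)/2}\cos(Y+\vartheta)\big].
\]
The values for the two signs differ by at least $e^{-1/2}\ell_0/2$. One of them therefore differs from $\E\cos(Y+\vartheta)$ by at least $\ell_0/7$. With that sign and a suitable $g_j=\pm\cos(\cdot+\vartheta)$, we get $\Gamma_j\ge\ell_0/7$. Theorem~\ref{th:mult} applies with $s^2=1/2$, $\mu=3$, $\ell=\sqrt2\,\ell_0$, bounded $\kappa$ and minimal $\Lambda$. The mean square distance is $\gtrsim\ell^2/(1-\rho)^2$.

\section{Application: oscillator synchronization by weak discrete couplings}
\label{sec:example}

Let $T$ be a smooth diffeomorphism of the plane with $\det DT=1$, equal to the identity outside a compact set, and let $L=\sup\|DT\|$. Let $\bff_c$ be the Hamiltonian vector field of $\frac12|T(x)|^2$. This is an isochronous oscillator, in general nonlinear, whose flow is a uniform rotation in the coordinates $T(x)$.

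A leader $\bfx(t)$ follows this flow without noise. A follower obeys $d\bfa=\bff_c(\bfa)dt+\sigma_c\,dW$, and is corrected at the times $k\tau$ with a gain $0<\gamma<1$:
\[
\bfa(k\tau^+)=T^{-1}\big((1-\gamma)T(\bfa(k\tau^-))+\gamma T(\bfx(k\tau))\big)+\sigma_dw_k .
\]
Here $\sigma_c\ge0$ and $\sigma_d>0$ are scalars, and the initial state is square integrable.

The field $\bff_c$ has zero divergence. Unless its flow is rigid, it therefore has $\lambda<0$ in the Euclidean metric. The criterion $\beta<e^{-2|\lambda|\tau}$ of \cite[Theorem~4]{Pham08} then fails in that metric for small $\gamma$.

Take instead $\bfM=DT^TDT$, whose distance is $|T(x)-T(y)|$. The hypotheses of theorem~\ref{th:hyb} hold with $\lambda=\Lambda_c=g_0=0$, $\alpha=L^{-2}$, $s=\sigma_d$ and
\[
\rho=1-\gamma,\qquad\Lambda=2\log\frac1{1-\gamma},\qquad c=L^2\big(\sigma_d^2+(1-\gamma)^2\tau\sigma_c^2\big).
\]
The leader is a noise-free trajectory of the follower's dynamics. Corollary~\ref{cor} thus gives, for every gain and every noise intensity,
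\[
\avg_k\,\E\big|T(\bfa(k\tau^+))-T(\bfx(k\tau))\big|^2\le\frac c{\gamma^2}\log\frac1{1-\gamma}\sim\frac c\gamma\qquad(\gamma\to0).
\]
For $\gamma\le1/2$, part (b) gives a mean square error $O(c(1+\log\kappa)/\gamma)$ at all times, after transients. Only $L$ enters these bounds, however large the higher derivatives of $T$ are. A bound of the first type in (\ref{eq:old}) would be of order $\gamma^{-2}$. When $T$ is the identity, the exact stationary error after a reset is $2c/(1-(1-\gamma)^2)\sim c/\gamma$, so the average bound is asymptotically exact.

\section{Perspectives}
\label{sec:persp}

The following questions are not settled here:
\begin{itemize}
\item the exact constant in (\ref{eq:main}) in a fixed dimension, and the best constants in the bounds valid at each time;
\item the dependence on $n$ and $\mu$ in theorem~\ref{th:mult}, and its extension to degenerate state-dependent noise;
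\item hybrid systems whose resets are triggered by the state;
\item the class of non-Gaussian noises for which an analogue of lemma~\ref{lem:noise} holds.
\end{itemize}

\end{document}
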